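# Cell Formation and Segregation under Strategic Mobility in Dense Random Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the strategic mobility algorithm of Chen and Huang, selfish random access users relocate to escape interference. We determine the typical configuration under its stationary distribution when the user density is high. We assume a large square with a fine grid of locations, location-independent rates, fixed channels, finitely many contention probabilities, and any fixed temperature. We first show that almost all users gather in tiny, equally loaded cells, arranged locally as a triangular lattice. We then show that users with different contention probabilities $p$ either remain evenly mixed or segregate into districts whose radius is at least a power of the density. They remain mixed if and only if the moment generating function of $-\log(1-p)$ is dominated by that of the exponential law with the same mean. Some choice of population shares segregates exactly when the largest and smallest values of $-\log(1-p)$ have ratio above $3+2\sqrt2$. We also compute the limiting efficiency loss relative to the centralized optimum.

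## I. Introduction

Spatial reuse lets distant wireless users share a channel, so a user can escape interference by moving. When all users move selfishly, the interference graph becomes an outcome of the game. The basic question is which graph appears.

Games on a fixed interference graph are well studied. Tekin *et al.* in [2] analyzed congestion games on graphs, and Cohen *et al.* in [3] designed learning rules for spatial random access. Chen and Huang in [1] combined heterogeneous contention probabilities with strategic mobility. They found a weighted potential and gave a mobility algorithm, a form of log-linear learning [4], whose stationary distribution is a Gibbs distribution. Their analysis does not describe where the users end up. Their small simulation shows users spreading apart, and their efficiency bound deteriorates as the network becomes dense.

For identical users, this Gibbs distribution is the penetrable sphere model of physics. Likos *et al.* in [5] predicted that its particles pile up on lattice sites, and Sütő in [6] proved this for ground states. Sollich and Wilding in [7] found numerically that spheres of unequal sizes can split into several crystals. Rigorous results on phase coexistence in the continuum, such as [8]–[10], concern other interactions. We know of no earlier result that decides whether heterogeneous mobile users mix.

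No user has a preference about the type of its neighbors, since only its total interference matters. Nevertheless, we prove that the users can sort themselves by contention probability, and we find exactly when they do. Call $w=-\log(1-p)$ the *contention level* of a user. Our results hold for the stationary distribution at any fixed temperature and sufficiently high density, in the spatially homogeneous setting of Section II.

- *Formation of cells*: Almost all users belong to tiny cells of equal load, which locally form a triangular lattice. Almost all interference on a typical user comes from its own cell.
- *Exact criterion for segregation*: If $\mathbb E\,e^{tw/\mathbb Ew}\le 1/(1-t)$ for all $t<1$, then almost every cell mirrors the whole population. Otherwise the network splits into districts of different compositions, whose radius is at least a power of the density.
- *Sharp threshold*: A set of contention levels remains mixed for all population shares if and only if $w_{\max}/w_{\min}\le3+2\sqrt2$.
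- *Exact efficiency*: The utility lost to interference is asymptotically $\mathbb Ew/(\mathbb E\sqrt w)^2$ times the least possible loss.

We do not bound the convergence time, and we do not claim that the districts are as large as the network.

Section II sets up the model. Section III describes the cells, and Section IV derives the criterion. Sections V and VI treat efficiency and examples, and Section VII concludes. The longer proofs are in the Appendix.

## II. System Model

We use the strategic mobility game of [1, Section V], with the interference range as the unit of length. Channel selections are fixed. Different channels then evolve independently, so we study one of them.

- *Locations*: Every user may occupy any point of the grid $\triangle=\eta\mathbb Z^2\cap[0,L]^2$. Two users interfere if their distance is at most $1$.
- *Users*: There are $K$ classes, with distinct contention probabilities $p_i\in(0,1)$, levels $w_i=-\log(1-p_i)$, and positive shares $\phi=(\phi_1,\dots,\phi_K)$ summing to one. At density $\rho$, class $i$ has $N_i=\lfloor\phi_i\rho L^2\rfloor$ users, and $N=\sum_iN_i$.
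- *Utilities*: The channel availability is $\theta$, and the mean rate $B_u$ of user $u$ does not depend on its location. Under the location profile $\boldsymbol d$, its log-throughput is
$$U_u(\boldsymbol d)=\log(\theta B_up_u)-\sum_{j\ne u:\ \|d_j-d_u\|\le1}w_j .$$
- *Mobility*: Each user has a travel limit of at least $\eta$. At a rate proportional to the number of other locations within this limit, it tries one of them uniformly at random. If its utility changes from $U$ to $U'$, it stays with probability $e^{\gamma w_uU'}/(e^{\gamma w_uU}+e^{\gamma w_uU'})$. As in [1], $\gamma>0$ is called the temperature.

By [1, Lemma 6], this Markov chain has the unique stationary distribution
$$\Pr(\boldsymbol d)\propto\exp\Big(-\gamma\sum_{u<j:\ \|d_u-d_j\|\le1}w_uw_j\Big).\tag{1}$$
We fix $\gamma$, the levels and the shares, take $\rho$ large, and assume throughout that
$$L\ge\rho^2,\qquad \eta\le\rho^{-2}.\tag{2}$$
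All estimates are uniform in $L$ and $\eta$ subject to (2).

We use the normalization
$$\bar w=\sum_i\phi_iw_i,\quad v_i=\frac{w_i}{\bar w},\quad \beta=\gamma\bar w^2,\quad a=\frac{\sqrt3}2,\quad n=a\rho,\quad V=\frac{L^2}{a}.$$
A triangular lattice of unit spacing has about $V$ sites in the square, and there are about $n$ users per site. We call $v_u$ the *weight* of user $u$. The total weight is $W=nV+O(1)$. The *load* $\ell_u$ is the total weight within distance $1$ of $u$, including $u$ itself.

Constants depend only on $\gamma$, the levels and the shares. The symbol $\varepsilon$ denotes any quantity of size at most $Cn^{-c}$, where the constants $C,c>0$ may change between occurrences. Thus $\sqrt{|\varepsilon|}$ and $\varepsilon\log n$ are again $\varepsilon$. We often use Markov's inequality in the following form: if nonnegative numbers sum to $\varepsilon V$, then all but $\varepsilon V$ of them are $\varepsilon$.

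## III. Formation of Cells

### A. Entropy of a Cell

We begin with an informal calculation. Suppose that a cell holds $ny_i$ users of class $i$ in a region of radius $r$, and write $|y|=\sum_iy_i$. Selfish moves equalize the loads, so $v\cdot y=1$.

A larger radius gives the users more positions, which contributes entropy $2n|y|\log r$. It also pushes neighboring cells away. Fewer cells then fit in the square, at a cost linear in $r$. The best radius is therefore proportional to $|y|$. This leads to the function
$$S(y)=2|y|\log|y|-\sum_iy_i\log y_i\qquad\text{on}\qquad\Sigma=\{y\in\mathbb R_{\ge0}^K:\ v\cdot y=1\}.$$

Let $\hat S$ be the concave envelope of $S$ on $\Sigma$. The vector $\phi$ lies in the relative interior of $\Sigma$, and affine functions on $\Sigma$ extend to linear ones. We can hence fix $\mu\in\mathbb R^K$ such that
$$G(y):=\mu\cdot y-S(y)\ge0\ \text{ on }\Sigma,\qquad \mu\cdot\phi=\hat S(\phi).$$
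The elements of $\mathcal Y=\{y\in\Sigma:G(y)=0\}$ are called *patterns*. A pattern $y$ has *composition* $y/|y|$ and mean contention level $\bar w/|y|$.

**Lemma 1.** *The set $\mathcal Y$ is finite, and its convex hull contains $\phi$. Every pattern satisfies*
$$y_i=e^{1-\mu_i}\,|y|^2e^{-|y|v_i},\qquad i=1,\dots,K.\tag{3}$$
*In particular, distinct patterns have distinct values of $|y|$. Moreover, $G(y)\ge c\operatorname{dist}(y,\mathcal Y)^q$ on $\Sigma$ for some constants $c,q>0$.*

Appendix A contains the proof.

### B. Stationary Configuration

Put
$$\mathcal E=\sum_uv_u\ell_u,\qquad F=\mathcal E-2nW+n^2V,\qquad Z=\frac{\eta^{2N}}{\prod_iN_i!}\sum_{\boldsymbol d\in\triangle^N}e^{-\beta F(\boldsymbol d)/2}.$$
Distribution (1) is proportional to $e^{-\beta F/2}$. The next lemma makes the informal calculation exact.

**Lemma 2.** *With $\Theta=\log\big(2\sqrt3/(e\beta^2n^3)\big)$, we have $\log Z=nV\big(\hat S(\phi)+\Theta+\varepsilon\big)$.*

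Appendix C contains the proof. The difficulty is that $\mathcal E$ is of order $n^2$ per cell, while the composition only matters at order $n$. We obtain this precision by combining the Caro–Wei random independent set [11] with a local form of Thue's circle packing theorem [12].

**Definition 1.** Given $c>0$, user $u$ *sees* the pattern $y$ if $|\ell_u-n|\le n^{1-c}$ and there is a triangular lattice $T\ni d_u$ of unit spacing with the following property. For every $z\in T$ within distance $n^c$ of $d_u$ and every class $i$, each of the disks $B(z,n^{-c})$ and $B(z,3/4)$ contains $ny_i\pm n^{1-c}$ users of class $i$.

The disks of radius $3/4$ around $T$ cover the plane. Hence almost all users near $u$ lie in the tiny disks, and all these disks have nearly the same composition. For large $n$, a user sees at most one pattern.

**Theorem 1.** *There are constants $c,\rho_0>0$ such that, for $\rho\ge\rho_0$ and under (2), the following holds with stationary probability at least $1-e^{-L^2}$. All but a fraction $n^{-c}$ of the users see a pattern. If $\pi_y$ is the fraction that sees $y$, then*
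$$\Big\|\sum_{y\in\mathcal Y}\pi_y\frac{y}{|y|}-\phi\Big\|\le n^{-c}.\tag{4}$$

Appendix D contains the proof. Its main point is that cells with different patterns have slightly different sizes, while tightly packed cells must have sizes that form a discrete harmonic function. This is a linearized form of the rigidity of the hexagonal circle packing, due to Rodin and Sullivan [13]. It forces almost all neighboring cells to agree.

## IV. Mixing and Segregation

### A. The Exact Criterion

Consider the condition
$$M(t):=\sum_i\phi_ie^{tw_i/\bar w}\le\frac1{1-t}\qquad\text{for all }t<1.\tag{5}$$
It does not involve the temperature. The right side is the moment generating function of the exponential law, which is the law of $w$ when $p$ is uniform on $(0,1)$.

**Theorem 2.** *For large $\rho$, the following holds on the event of Theorem 1.*

1. *(Mixing) If (5) holds, then $\phi$ is a pattern, and all but a fraction $O(n^{-c})$ of the users see it.*
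2. *(Segregation) If (5) fails, then no pattern has composition $\phi$. At least two patterns, with different mean contention levels, are each seen by at least a fixed positive fraction of the users.*

*Proof.* We have $\phi\in\mathcal Y$ if and only if $S$ lies below its tangent at $\phi$ throughout $\Sigma$. This tangent is $y\mapsto|y|-1-\sum_iy_i\log\phi_i$.

Write $y=\psi/m$, where $\psi$ is a probability vector and $m=v\cdot\psi$. Let $\chi(x)=x-1-\log x$. Then $S(y)$ minus the tangent equals
$$\frac1m\Big(\chi(m)-\sum_i\psi_i\log\frac{\psi_i}{\phi_i}\Big).$$
We also have
$$\chi(m)=\sup_{t<1}\{tm+\log(1-t)\},\qquad\sup_\psi\Big\{t\,v\cdot\psi-\sum_i\psi_i\log\frac{\psi_i}{\phi_i}\Big\}=\log M(t).$$
Exchanging the two suprema shows that $\phi\in\mathcal Y$ if and only if (5) holds.

Suppose that (5) fails. The only point of $\Sigma$ with composition $\phi$ is $\phi$ itself. The finitely many pattern compositions are therefore at a positive distance from $\phi$. By (4), every $\pi_y$ is bounded away from $1$. Since $\sum_y\pi_y\ge1-n^{-c}$, part 2 follows from Lemma 1.

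Suppose that (5) holds. We claim that $\phi$ is a vertex of the convex hull of $\mathcal Y$. Otherwise $\phi=\sum_{y\ne\phi}\alpha_yy$ for some convex coefficients. By (3), $y_i=\phi_i|y|^2e^{(1-|y|)v_i}$. The strictly convex function
$$x\mapsto\sum_{y\ne\phi}\alpha_y|y|^2e^{(1-|y|)x}$$
then equals $1$ at each $v_i$, which forces $K\le2$.

For $K=1$, the set $\Sigma$ is a point. For $K=2$, the function $G\ge0$ would have three interior zeros on the segment $\Sigma$, so $G''$ would have four zeros by Rolle's theorem. But $|y|y_1y_2G''$ is a nonzero polynomial of degree at most two. This proves the claim.

Some linear function thus vanishes at $\phi$ and is positive at the other patterns. Applying it to the vector in (4) proves part 1. ∎

### B. The Threshold

**Corollary 1.** *Let $\kappa=w_{\max}/w_{\min}$. If $\kappa\le3+2\sqrt2$, then (5) holds for all shares. If $\kappa>3+2\sqrt2$, then it fails for a nonempty open set of shares. It also fails whenever the standard deviation of the contention level exceeds its mean.*

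*Proof.* Let $\kappa\le3+2\sqrt2$ and $s=2/(v_{\min}+v_{\max})$. Then
$$(1-sv_i)^2\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\le\frac12.$$
For $y$ in the relative interior of $\Sigma$ and any $\xi$ with $v\cdot\xi=0$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_i\xi_i\Big)^2=\Big(\sum_i\xi_i(1-sv_i)\Big)^2\le\frac{|y|}2\sum_i\frac{\xi_i^2}{y_i}.$$
The second derivative of $S$ in the direction $\xi$ is $2(\sum_i\xi_i)^2/|y|-\sum_i\xi_i^2/y_i$. Hence $S$ is concave on $\Sigma$, and $\phi\in\mathcal Y$.

Comparing the coefficients of $t^2$ shows that (5) fails if $\sum_i\phi_iv_i^2>2$. This is the last assertion. Finally, let the shares of the highest and lowest classes tend to $1/(1+\kappa)$ and $\kappa/(1+\kappa)$. Then $\sum_i\phi_iv_i^2$ tends to $(1+\kappa)^2/(4\kappa)$, which exceeds $2$ when $\kappa>3+2\sqrt2$. ∎

## V. Efficiency of Strategic Mobility

The mean utility lost to interference is
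$$J(\boldsymbol d)=\frac1N\sum_u\ \sum_{j\ne u:\ \|d_j-d_u\|\le1}w_j .$$
Maximizing the total utility is the same as minimizing $J$.

**Theorem 3.** *For large $\rho$ and under (2), with stationary probability at least $1-e^{-L^2}$,*
$$J(\boldsymbol d)=(1+\varepsilon)\frac{\sqrt3}2\rho\sum_i\phi_iw_i,\qquad\text{whereas}\qquad\min J=(1+\varepsilon)\frac{\sqrt3}2\rho\Big(\sum_i\phi_i\sqrt{w_i}\Big)^2.$$

Appendix E contains the proof. The minimization is a weighted Turán problem of the kind studied in [14].

Uniformly scattered users lose about $\pi\rho\bar w$ on average. Mobility therefore reduces the loss by the factor $2\pi/\sqrt3\approx3.63$ for every population. It is asymptotically optimal exactly when $K=1$.

## VI. Numerical Examples

The following values come from evaluating the formulas above.

*A narrow range.* If all contention probabilities lie in $[0.1,0.45]$, then $\kappa<5.7$. The users mix for all shares.

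*Two distant classes.* Take equal shares of $p=0.1$ and $p=0.9$. Then $M(-10)>0.2>1/11$, so the users segregate. Solving (3) gives two kinds of districts. Users with $p=0.9$ make up about $86\%$ of one kind and a fraction below $10^{-7}$ of the other.

*The population simulated in [1].* Let $p$ be uniform on $\{0.1,\dots,0.9\}$. Checking the nine values shows that $g(x)=\mathbb E(v-x)_+$ satisfies $g(x)\le\Pr(v>x)$ for $x\ge0$. Hence $g(x)\le e^{-x}$, and
$$M(t)=1+t+t^2\int_0^\infty e^{tx}g(x)\,dx\le\frac1{1-t}.$$
This population mixes, although its two extreme classes would segregate in equal shares. Its limiting loss is about $1.18$ times the optimum.

## VII. Conclusion

In a dense, spatially homogeneous network, the stationary state of strategic mobility is a system of equally loaded cells on a locally triangular lattice. Condition (5) decides whether heterogeneous users share these cells evenly or separate into districts. It remains open whether the districts grow with the network at a fixed density, and how long they take to form.

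## Appendix

### A. Proof of Lemma 1

Since $S$ is continuous and $\Sigma$ is compact, there is a finite convex combination $\phi=\sum_j\alpha_jy^j$, with all $\alpha_j>0$, such that $\hat S(\phi)=\sum_j\alpha_jS(y^j)$. Then $\sum_j\alpha_jG(y^j)=0$, so each $y^j$ is a pattern.

A pattern has no zero coordinate. Otherwise $S$ would have slope $+\infty$ toward $\phi$, and $G$ would become negative. A pattern thus satisfies the Lagrange condition
$$2\log|y|+1-\log y_i=\mu_i+tv_i$$
for some $t$. Multiplying by $y_i$ and summing gives $S(y)+|y|=\mu\cdot y+t$. Hence $t=|y|$, which is (3).

Summing (3) shows that $s=|y|$ solves $s\sum_ie^{1-\mu_i-sv_i}=1$ in $[1/v_{\max},1/v_{\min}]$. The left side is entire and vanishes at $0$, so there are finitely many solutions.

The Łojasiewicz inequality [15] states that a real-analytic function with an isolated zero at $y_0$ has absolute value at least $c\|y-y_0\|^q$ nearby, for some $c,q>0$. We apply it at each pattern and use compactness elsewhere. ∎

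### B. Two Geometric Lemmas

The first lemma refines the classical proof of Thue's theorem [12].

**Lemma 3.** *Let $I$ be a finite planar set with mutual distances greater than $1$. For $b\in I$, let $a+s_b$ be the area of the part of its Voronoi cell within distance $1/\sqrt3$ of $b$. Then $s_b\ge0$. If $s_b$ is below an absolute constant, the following hold.*

1. *Exactly six other points of $I$ lie within distance $1.2$ of $b$. Their distances $1+g_k$ satisfy $\sum_kg_k=2\sqrt3\,s_b(1+O(s_b))$. Their consecutive directions differ by $\pi/3+O(s_b)$.*
2. *Any point within distance $1$ of $b$, and of no other point of $I$, is within $O(s_b)$ of $b$.*

*Proof.* A point of $I$ at distance $x<2/\sqrt3$ from $b$ cuts a cap from the disk $B(b,1/\sqrt3)$. The half-angle $\alpha<\pi/6$ of this cap satisfies $\cos\alpha=\sqrt3x/2$. Its area is $f(\alpha)/3$, where $f(\alpha)=\alpha-\sin\alpha\cos\alpha$.

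The caps are disjoint. A common point would be within $1/\sqrt3$ of three points of $I$, and two of those would be within distance $1$ of each other. Therefore $\sum_k\alpha_k\le\pi$. With $f_0=f(\pi/6)/(\pi/6)$, we obtain
$$3s_b=f_0\Big(\pi-\sum_k\alpha_k\Big)+\sum_k\alpha_k\Big(f_0-\frac{f(\alpha_k)}{\alpha_k}\Big).$$
All terms are nonnegative, because $f(\alpha)/\alpha$ is strictly increasing on $(0,\pi/6]$.

The number of caps is bounded. As $s_b\to0$, each $\alpha_k$ approaches $0$ or $\pi/6$, and their sum approaches $\pi$. Six neighbors thus approach a regular hexagon of radius $1$, which leaves no room for another point within distance $1.2$.

Expanding $3s_b=\sum_{k=1}^6(f(\pi/6)-f(\alpha_k))$ gives
$$s_b=\frac1{2\sqrt3}\sum_kg_k+O\Big(\sum_kg_k^2\Big).$$
Consecutive directions differ by at least $\alpha_k+\alpha_{k+1}=\pi/3-O(s_b)$, and these differences sum to $2\pi$. This proves part 1.

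For part 2, write the point as $b+\xi$ with $\|\xi\|\le1$. Some neighbor lies within $31^\circ$ of the direction of $\xi$. Its squared distance from $b+\xi$ is at most $(1+g_k)^2-0.7\|\xi\|$. This exceeds $1$ only if $\|\xi\|=O(g_k)$. ∎

The second lemma is a stable form of the isoperimetric inequality for polygons with given side directions.

**Lemma 4.** *Let $e_1,\dots,e_6$ be unit vectors at consecutive angles $\pi/3$. Let $h_1,\dots,h_6>0$ have mean $r$, and let $P=\{x:x\cdot e_k\le h_k\text{ for all }k\}$. Then the area of $P$ is $2\sqrt3\,r^2e^{-\zeta}$ for some $\zeta\ge0$. Moreover, $h_k=r+o\cdot e_k+O(r\sqrt\zeta)$ for some vector $o$.*

*Proof.* Let $h'_k=\max_{x\in P}x\cdot e_k\le h_k$, with mean $r'$. The $k$th side has length $\frac2{\sqrt3}(h'_{k-1}+h'_{k+1}-h'_k)$, possibly zero. Hence
$$\operatorname{area}(P)=\frac1{\sqrt3}\sum_kh'_k(h'_{k-1}+h'_{k+1}-h'_k).$$
The circulant form in the sum has eigenvalues $1,0,0,-2,-2,-3$. Decompose $h'_k=r'+o\cdot e_k+q_k$, where $q$ lies in the span of the negative eigenspaces. Then
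$$\operatorname{area}(P)\le2\sqrt3\,r'^2-\frac2{\sqrt3}\|q\|^2.$$
It follows that $\zeta\ge0$, and that both $r-r'$ and $\|q\|$ are $O(r\sqrt\zeta)$. Finally, $0\le h_k-h'_k\le6(r-r')$. ∎

### C. Proof of Lemma 2

*Step 1: lower bound.* Write $\phi=\sum_j\alpha_jy^j$ as in Appendix A, and put $r_j=|y^j|/(\beta n)$. Then $\sum_j\alpha_jr_j=1/(\beta n)$.

Divide the square into parallel strips, one for each $j$. In strip $j$, choose $k_j$ sites of a triangular lattice of spacing $1+2r_j$, at distance at least $1$ from the boundary of the strip. This requires total area $a\sum_jk_j(1+2r_j)^2+O(L)$. By (2), we can take $k_j=\alpha_jk+O(1)$ with
$$k=\sum_jk_j=V\Big(1-\frac4{\beta n}+O(n^{-2})\Big).$$

Around each site, draw the open regular hexagon of inradius $r_j$ whose sides are perpendicular to the lattice edges. Users in different hexagons do not interfere. Each hexagon contains $2\sqrt3\,r_j^2\eta^{-2}(1+O(1/n))$ locations.

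Since $N_i-n\sum_jk_jy^j_i=O(k)$, we can distribute all users so that each hexagon of type $j$ receives $ny_i^j+O(1)$ users of class $i$. Each hexagon $b$ then has weight $W_b=n+O(1)$, and
$$F=\sum_b(W_b-n)^2+n^2(V-k)=4nV/\beta+O(V).$$

Sum over all profiles with these occupation numbers. Apart from the factor $e^{-\beta F/2}$, a hexagon with $Q$ locations and $m_i$ users of class $i$ contributes $\prod_i(\eta^2Q)^{m_i}/m_i!$ to $Z$. By Stirling's formula, the logarithm of this product is
$$n\big(S(y^j)+|y^j|(\Theta+2)\big)+O(\log n).$$
Therefore
$$\log Z\ge nV(\hat S(\phi)+\Theta)-O(V\log n).\tag{6}$$

*Step 2: a first bound on $F$.* The sum defining $Z$, without the factor $e^{-\beta F/2}$, is at most $\prod_i(L+1)^{2N_i}/N_i!\le e^{K(L+1)^2}$. By (6), there is a constant $C_0$ such that, with probability at least $1-e^{-nV}$,
$$F\le C_0\,nV\log n.\tag{7}$$

In Steps 3–5 we fix any profile satisfying (7). It has $\mathcal E=O(n^2V)$. All users in a square of side $1/2$ interfere with one another. By the Cauchy–Schwarz inequality, the users in any $A$ squares of the unit grid have total weight at most
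$$2\sqrt{A\mathcal E}=O(n\sqrt{AV}).\tag{8}$$

*Step 3: leaders.* Give each user $u$ an independent exponential clock of rate $v_u$. Call $u$ a *leader* if its clock rings first among the users within distance $1$. This has probability $v_u/\ell_u$, and the set $I$ of leaders has mutual distances greater than $1$. Since $1/\ell\ge(2n-\ell)/n^2$,
$$\mathbb E|I|\ge V-F/n^2.$$

Put $D=(L+2)^2-a|I|$. This equals $\sum_{b\in I}s_b$ plus the area of the part of $[-1,L+1]^2$ farther than $1/\sqrt3$ from every leader. In particular, $D\ge0$, and
$$\mathbb ED\le\bar D:=aF/n^2+4L+4=O(Vn^{-1}\log n).$$

Let $k(u)$ be the number of leaders within distance $1$ of $u$. If $k(u)=0$, the disk $B(d_u,0.4)$ is counted in $D$. Such users occupy $O(D)$ unit squares. By (8), their expected weight is $O(n\sqrt{V\bar D})$. On the other hand,
$$\mathbb E\sum_uv_uk(u)=\mathbb E\sum_{b\in I}\ell_b=W.$$
So the users with $k(u)\ge2$ have no more expected weight than those with $k(u)=0$.

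By Markov's inequality, $D\le(1+n^{-1/8})\bar D$ with probability at least $n^{-1/8}/2$. The users with $k(u)\ne1$ have weight above $n^{3/4}V$ with probability $O(n^{-1/4}\sqrt{\log n})$. We can thus fix an outcome $I$ such that
$$D\le(1+\varepsilon)\bar D,\qquad\sum_{u:\,k(u)\ne1}v_u=\varepsilon nV.\tag{9}$$
It has $|I|=(1+\varepsilon)V$.

*Step 4: cells.* Call a leader *tight* if $s_b\le n^{-3/4}$. At most $n^{3/4}D=\varepsilon V$ leaders are not tight.

The *cell* of a tight leader $b$ consists of the users whose only leader within distance $1$ is $b$. By Lemma 3, they lie within $O(n^{-3/4})$ of $d_b$, so they all interfere with one another. By (8) and (9), the users outside the cells have weight $\varepsilon nV$.

Let $W_b$ be the weight of cell $b$, and let $X$ be the number of interfering pairs in different cells. Since $\mathcal E\ge\sum_bW_b^2+2v_{\min}^2X$,
$$\sum_b(W_b-n)^2+2v_{\min}^2X\le F+2n\Big(W-\sum_bW_b\Big)+n^2(|I|-V)=\varepsilon n^2V.\tag{10}$$

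*Step 5: hexagons.* A *bond* is a pair of tight leaders $b,b'$ at distance $1+g\le1.2$. Let $e$ be the unit vector from $d_b$ to $d_{b'}$. Users of the two cells, at positions $d_b+\xi$ and $d_{b'}+\xi'$, have distance $1+g-\xi\cdot e+\xi'\cdot e+O(n^{-3/2})$. For a suitable constant $C_1$, they interfere whenever
$$\xi\cdot e-\xi'\cdot e>g^+:=g+C_1n^{-3/2}.$$
No user of either cell interferes with the other leader. Hence $\xi\cdot e\le g^+$ and $-\xi'\cdot e\le g^+$ for all these users.

Let $X_{bb'}$ count the interfering pairs across the bond. Let $h_{bb'}$ be the least $h\ge0$ such that at most $\sqrt{X_{bb'}}$ users of cell $b$ have $\xi\cdot e>h$. Put
$$h_{b'b}=g^+-h_{bb'}\ge0.\tag{11}$$
At most $\sqrt{X_{bb'}}$ users of cell $b'$ have $-\xi'\cdot e>h_{b'b}$. Indeed, there are none if $h_{bb'}=0$. Otherwise, each of them interferes with the more than $\sqrt{X_{bb'}}$ users of cell $b$ that have $\xi\cdot e\ge h_{bb'}$.

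Do this once for each bond, and discard the users beyond the two thresholds. We call the remainder of a cell its *core*. By (10), the number of discarded users is at most
$$2\sum_{\rm bonds}\sqrt{X_{bb'}}\le2\sqrt{3|I|X}=\varepsilon nV.$$

By (10) and Markov's inequality, there is a set $I^*$ containing all but $\varepsilon V$ leaders, such that each $b\in I^*$ has six bonds and a core of weight $(1+\varepsilon)n$. From now on, we only use the cores of $I^*$. The users outside them have weight $\varepsilon nV$.

For $b\in I^*$, with neighbors $b_1,\dots,b_6$, define
$$P_b=\{x:\ (x-\tilde d_b)\cdot\tilde e_{b,k}\le\tilde h_{b,k},\ k=1,\dots,6\}$$
from the following rounded data.

- The center $\tilde d_b$ is a point of $n^{-2}\mathbb Z^2$ nearest to $d_b$.
- The unit vectors $\tilde e_{b,k}$ have consecutive angles $\pi/3$ and lie within $O(n^{-3/4})$ of the bond directions. The angle of the first is a multiple of $n^{-2}$.
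- The number $\tilde h_{b,k}$ is $h_{bb_k}+C_2n^{-3/2}$, rounded up to a multiple of $n^{-2}$.

If $C_2$ is large, then $P_b$ contains the square of side $\eta$ centered at each user of the core.

Let $r_b$ be the mean of the $\tilde h_{b,k}$. Lemma 3, (9) and (11) give
$$6\sum_{b\in I^*}r_b\le\sum_{\rm bonds}g+O(Vn^{-3/2})\le\sqrt3(1+\varepsilon)\bar D+O(Vn^{-3/2})=\frac{3F}{2n^2}+\frac{\varepsilon V}n.$$
Therefore
$$F\ge4n^2\sum_{b\in I^*}r_b-\varepsilon nV.\tag{12}$$

*Step 6: counting.* Let core $b$ contain $ny_{b,i}$ users of class $i$. Then
$$v\cdot y_b=1+\varepsilon,\qquad\sum_{b\in I^*}y_b=V(\phi+\varepsilon).\tag{13}$$
The *plan* of the profile is the collection of the rounded data of the $P_b$, together with the vectors $y_b$. It does not record the identities of users. A square of side $1/2$ contains at most one leader, whose data can take $n^{O(1)}$ values. There are hence $e^{O(V\log n)}$ plans.

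Fix a plan. Each user of core $b$ has at most $\operatorname{area}(P_b)/\eta^2$ possible locations. The users outside the cores contribute a factor of at most $e^{K(L+1)^2}$, as in Step 2. By (12), the profiles with this plan contribute to $Z$ at most
$$e^{\varepsilon nV}\prod_{b\in I^*}\bigg(e^{-2\beta n^2r_b}\prod_i\frac{\operatorname{area}(P_b)^{ny_{b,i}}}{(ny_{b,i})!}\bigg).$$

Write $\operatorname{area}(P_b)=2\sqrt3\,r_b^2e^{-\zeta_b}$ as in Lemma 4, and use $m!\ge(m/e)^m$. The logarithm of the factor for $b$ is at most
$$n\Big(S(y_b)+|y_b|\Theta-|y_b|\zeta_b-2|y_b|\,\chi\big(\beta nr_b/|y_b|\big)\Big).$$
Put $\bar y_b=y_b/(v\cdot y_b)\in\Sigma$. Since $S$ is Hölder continuous on bounded sets, $S(y_b)=\mu\cdot y_b-G(\bar y_b)+\varepsilon$. By (13), the contribution of the plan is at most
$$\exp\Big(nV(\hat S(\phi)+\Theta+\varepsilon)-n\sum_{b\in I^*}\Psi_b\Big),\tag{14}$$
where
$$\Psi_b=G(\bar y_b)+|y_b|\zeta_b+2|y_b|\,\chi\big(\beta nr_b/|y_b|\big).$$
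All three terms of $\Psi_b$ are nonnegative. Summing (14) over the plans and using Step 2 gives the upper bound on $Z$ that matches (6). ∎

### D. Proof of Theorem 1

*Step 1: typical cells.* Choose $c_1\in(0,1)$ such that the error $\varepsilon$ in (14) is $O(n^{-c_1})$. By (6), the plans with $\sum_b\Psi_b>n^{-c_1/2}V$ have total probability at most $\exp(-n^{1-c_1/2}V/2)$. Thus, with probability at least $1-e^{-L^2}$, both (7) and $\sum_b\Psi_b=\varepsilon V$ hold. We work on this event.

Each user is within distance $1$ of a bounded number of leaders. By Markov's inequality, all but $\varepsilon V$ leaders $b$ are *good* in the following sense:

- $b\in I^*$ and $\Psi_b=\varepsilon$;
- the users outside the cores and within distance $1$ of $b$ have weight $\varepsilon n$.

The quantities $|y_b|$ are bounded above and away from zero. For a good leader $b$, Lemmas 1 and 4 therefore give a pattern $y^b\in\mathcal Y$ and a vector $o_b$ such that
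$$y_b=y^b+\varepsilon,\qquad r_b=\frac{|y^b|+\varepsilon}{\beta n},\qquad h_{bb'}=r_b+o_b\cdot e_{bb'}+\frac\varepsilon n.\tag{15}$$
Here $e_{bb'}$ is the direction of the bond from $b$ to $b'$. We have $\|o_b\|=O(1/n)$, because $0\le\tilde h_{b,k}\le6r_b$.

*Step 2: neighboring cells agree.* Put $z_b=d_b+o_b$. For a bond between good leaders, (11) and (15) give
$$\|z_b-z_{b'}\|=1+g+(o_{b'}-o_b)\cdot e_{bb'}+O(n^{-2})=1+r_b+r_{b'}+\frac\varepsilon n.$$

Call a good leader *inner* if its six neighbors $b_1,\dots,b_6$ are good. All but $\varepsilon V$ leaders are inner. Consecutive neighbors of an inner leader are bonded, by Lemma 3.

In a triangle with sides $1+x_1,1+x_2,1+x_3$, the angle opposite the third side is
$$\frac\pi3+\frac{2x_3-x_1-x_2}{\sqrt3}+O(\|x\|^2).$$
The angle at $z_b$ between $z_{b_k}$ and $z_{b_{k+1}}$ is thus
$$\frac\pi3+\frac{r_{b_k}+r_{b_{k+1}}-2r_b}{\sqrt3}+\frac\varepsilon n.$$
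The six angles sum to $2\pi$. Writing $f_b=|y^b|$ and using (15), we get $\sum_k(f_b-f_{b_k})=\varepsilon$. This sum takes values in a fixed finite set, so it is zero for large $n$.

Multiply by $f_b$ and sum over the inner leaders. Only $\varepsilon V$ bonds have exactly one inner end, so
$$\sum_{\text{bonds with two inner ends}}(f_b-f_{b'})^2=\varepsilon V.$$
By Lemma 1, only $\varepsilon V$ of these bonds join different patterns.

*Step 3: loads.* Every user in a core has $\ell_u\ge(1-\varepsilon)n$, and the other users have weight $\varepsilon nV$. Hence $\sum_uv_u(n-\ell_u)_+=\varepsilon n^2V$. We also have $\sum_uv_u(\ell_u-n)=F+O(n)$. By (7),
$$\sum_uv_u|\ell_u-n|=\varepsilon n^2V.\tag{16}$$
So $\ell_u=(1+\varepsilon)n$ for all but a fraction $\varepsilon$ of the users.

*Step 4: districts.* Call a leader *exceptional* if it is not inner, or if it has a neighbor with a different pattern. By Step 2, there are $O(n^{-c_2}V)$ exceptional leaders for some $c_2>0$.

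Let $R=n^c$, where $c>0$ is small compared with all exponents so far. All but $O(R^2n^{-c_2}V)$ leaders are farther than $3R$ from every exceptional one. Fix such a leader $b$ and a user $u$ in its core. Let $T$ be the unit triangular lattice through $d_u$ that is aligned with one bond of $b$.

Any $z\in T$ within distance $R$ of $d_u$ is reached by a lattice path of at most $2R$ steps. Follow the corresponding bonds from $b$. By Lemma 3, their directions deviate from the lattice directions by $O(Rn^{-3/4})$. We thus reach a good leader $b'$ with
$$y^{b'}=y^b,\qquad\|d_{b'}-z\|=O(R^2n^{-3/4}).$$
The core of $b'$ lies in $B(z,n^{-c})$. The disk $B(z,3/4)$ meets no other core, and its remaining users have weight $\varepsilon n$. Hence $u$ sees $y^b$, provided that its load is as in Step 3.

This covers all but a fraction $o(n^{-c})$ of the users. Finally, core $b$ has $n(|y^b|+\varepsilon)$ users, so (13) gives (4). ∎

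### E. Proof of Theorem 3

Since $J=\frac{\bar w}N\sum_u(\ell_u-v_u)$, the first formula follows from (16).

For the second, take any profile, and let $\ell'_u$ be the sum of $\sqrt{w_j}$ over all users within distance $1$ of $u$, including $u$. Run the clocks of Appendix C with rates $\sqrt{w_u}$. Lemma 3 then gives
$$\sum_u\frac{\sqrt{w_u}}{\ell'_u}=\mathbb E|I|\le\frac{(L+2)^2}a.$$
By $w_u+w_j\ge2\sqrt{w_uw_j}$ and the Cauchy–Schwarz inequality,
$$NJ+\sum_uw_u\ge\sum_u\sqrt{w_u}\,\ell'_u\ge\frac a{(L+2)^2}\Big(\sum_u\sqrt{w_u}\Big)^2.$$
This is the lower bound on $\min J$.

For the upper bound, round a triangular lattice of spacing $1+2\eta$ to the grid. This gives $(1+\varepsilon)V$ mutually non-interfering sites. Assign to class $i$ a number $k_i$ of sites proportional to $\phi_i\sqrt{w_i}$, up to rounding, and spread that class evenly over them. Then
$$NJ=(1+\varepsilon)\sum_i\frac{w_iN_i^2}{k_i}=\frac{1+\varepsilon}V\Big(\sum_iN_i\sqrt{w_i}\Big)^2,$$
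which matches the lower bound. ∎
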